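# Persistence of Cooperation in the Evolutionary Prisoner's Dilemma with Aspiration-Driven Imitation on Two-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the discrete-time prisoner's dilemma on the square grid, where a player may copy a randomly drawn neighbor who earns strictly more. Chen and Yu proved that this game converges on every finite torus, which leaves open whether cooperation can last in a large population. We consider aspiration-driven rules: players below a suitable aspiration level imitate with a small probability, and all others with a much smaller positive probability. For these rules we prove that, if $2p_1+2p_2>p_3+3p_4$, then with probability close to one four cooperators invade the infinite grid at linear speed and persist with positive density. On a large $N\times M$ torus they survive for a time exponential in $NM$. The payoff condition is sharp for invasion: when it fails, every finite group of cooperators stays confined, whatever the imitation probabilities. If in addition $3p_1+p_2<2p_3+2p_4$, the defectors persist too. The convergence time is then exponentially large, and homogeneous rules have a stationary distribution on the infinite grid in which both strategies coexist.

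## I. Introduction

In a well-mixed prisoner's dilemma, every defector earns more than every cooperator, so imitation of better players eliminates cooperation. The simulations of Nowak and May [1] showed that on a grid, clusters of cooperators can grow, break up and coexist with defectors. Later work examined the role of synchronous updating [2], random imitation [3], and the local payoff inequalities that govern invasion [4]. Liu et al. [5] simulated the *win-stay-lose-learn* rule, in which only players below an aspiration level imitate.

Proofs are scarce, because these systems are neither monotone nor reversible. Under weak selection, the rule $b/c>k$ of Ohtsuki et al. [6] was proved for finite regular graphs [7] and for lattices of dimension at least three [8]. Beyond weak selection, the prisoner's dilemma results in [9], [10] that favor cooperation are one-dimensional. The coexistence theorems of [9], [11] concern anti-coordination games. Duffy and Janssen [12] studied the stable configurations reached on a torus under best-neighbor imitation.

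The closest work is that of Chen and Yu [13]. They proved that the prisoner's dilemma on a toroidal grid reaches a fixed state almost surely, for a wide class of imitation rules. For generic payoffs this state is a consensus. Cooperation therefore cannot survive beside defection in frozen clusters, and any lasting coexistence must come from continual destruction and regrowth. Their theorem does not say whether this happens.

This paper shows that it does, for aspiration-driven rules within their class. The contribution has two parts.

First, we find the exact payoff region in which a finite group of cooperators can invade under some rule of that class. It is $2p_1+2p_2>p_3+3p_4$. In this region, cooperation spreads and keeps a positive density under every aspiration-driven rule whose two imitation probabilities are small and sufficiently separated. No player is committed to a strategy, and selection is not weak.

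Second, under the further condition $3p_1+p_2<2p_3+2p_4$, we prove coexistence for the same rules and show that the convergence in [13] takes time exponential in the population size. We know of no earlier proof of either statement for a rule of this class on the two-dimensional grid.

From [13] we borrow the idea of prescribing favorable moves, including the move that raises a defector's payoff by converting one of its neighbors. The final comparison with oriented percolation is standard [14]. The new ingredients are a potential function that limits how often any node can change, and a barrier lemma by which one rare event forces a long front to advance.

Section II introduces the model. Section III proves the persistence of cooperation, and Section IV treats coexistence and the convergence time. Section V concludes.

## II. Stochastic Evolutionary Game Model

### A. Grids

The players occupy $\mathbb Z^2$ or the $N\times M$ toroidal grid $\mathcal G_{N,M}$. Node $x$ has the four neighbors $x\pm e_1$, $x\pm e_2$, and $x\sim y$ denotes adjacency. Distances are taken in the supremum norm $|\cdot|$. We write $B_R(x)$ for the ball of radius $R$ about $x$, and $B_R=B_R(0)$. Inequalities between nodes are coordinatewise.

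### B. Evolutionary game with aspiration-driven imitation

A cooperator receives $p_1$ against a cooperator and $p_2$ against a defector. A defector receives $p_3$ and $p_4$ respectively. Throughout, $p_3>p_1>p_4>p_2$. Let $n(x)$ be the number of cooperating neighbors of $x$. If $n(x)=k$, the payoff of $x$ is
$$\pi^C_k=kp_1+(4-k)p_2\quad\text{or}\quad \pi^D_k=kp_3+(4-k)p_4,$$
according to its strategy. Both increase with $k$, and $\pi^C_k<\pi^D_k$.

At each step every node draws a uniform neighbor. If that neighbor has a strictly higher payoff, the node copies it with some *imitation probability*, which may depend on the past. Given the past, all nodes act independently and simultaneously. Following [13], we call this the SEG. The assumption there is:

**(A1)** All imitation probabilities are at least some $\delta>0$.

Our main payoff condition is $\pi_2^C>\pi_1^D$, that is,
$$2p_1+2p_2>p_3+3p_4. \tag{1}$$
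Under (1), fix an aspiration level $A\in(\pi^D_1,\pi^C_2]$. A node is *satisfied* if its payoff is at least $A$, or equivalently if $n(x)\ge2$.

**(A2)** There are constants $\kappa\in(0,1]$ and $0<\varepsilon\le g\le1$ such that the imitation probability lies in $[\kappa g,g]$ for dissatisfied nodes and in $[\kappa\varepsilon,\varepsilon]$ for satisfied nodes.

*Remark 1:* (A2) implies (A1). The simplest example imitates with probability exactly $g$ or $\varepsilon$. One may also multiply these by the normalized payoff difference, as in proportional imitation. Neither example refers to the names of the strategies.

A node *flips* when it switches strategy. Under (1) and (A2), the flip probabilities satisfy the following.

- **(R1)** A cooperator with $n\le1$ flips with probability in $[\kappa g/4,g]$.
- **(R2)** A defector with $n\le1$ flips with probability in $[\kappa g/4,g]$ if it is adjacent to a satisfied cooperator. No defector flips without such a neighbor.
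- **(R3)** A satisfied node flips with probability at most $\varepsilon$. A cooperator $x$ flips with probability at least $\kappa\varepsilon/4$ if it has a defecting neighbor $y$ with $n(y)\ge n(x)$.

## III. Persistence of Cooperation

**Theorem 3.1 (Invasion and persistence).** Assume (1), and fix $\kappa\in(0,1]$ and $\theta\in(0,1/2)$. There is $g_0>0$ such that for every $g\le g_0$ there are $\varepsilon_0,\gamma>0$ with the following property.

Put $L=\lceil g^{-4}\rceil$. Consider an SEG satisfying (A2) with $\varepsilon\le\varepsilon_0$, on $\mathbb Z^2$ or on $\mathcal G_{N,M}$ with $N,M\ge40L$. Suppose that initially either

(a) the cooperators form a single $2\times2$ square at the origin, or

(b) the nodes cooperate independently with a common probability in $[\theta,1-\theta]$.

Then
$$\mathbb P\{B_{6L}(x)\text{ contains a cooperator at time }t\}\ge1-\theta \tag{2}$$
whenever $(|x|+1)/(\gamma\varepsilon)\le t\le e^{\gamma NM}$. On $\mathbb Z^2$ there is no upper restriction on $t$. Moreover, with probability at least $1-\theta$, cooperators survive forever on $\mathbb Z^2$ and up to time $e^{\gamma NM}$ on the torus.

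Condition (1) cannot be weakened.

**Proposition 3.1 (Confinement).** If (1) fails, then in any SEG on $\mathbb Z^2$ a finite set of cooperators stays in a fixed bounded region. If $2p_1+2p_2<p_3+3p_4$ and (A1) holds, it dies out a.s.

*Proof.* A cooperator that is copied by a defector earns more than $\pi_1^D\ge\pi_2^C$, so it has three cooperating neighbors. Let $f(x)=\pm x_1\pm x_2$. Of its two neighbors with larger $f$, at least one already cooperates. Hence the maximum of $f$ over the cooperators never increases.

If $\pi_2^C<\pi_1^D$, a cooperator maximizing $f$ earns less than its defecting neighbors. With probability bounded below, it flips while no defector flips. Repeating this gives extinction. ∎

*Remark 2:* For the donation game with benefit $b$ and cost $c$, condition (1) reads $b/c>4$. The same condition appears in [13] for the control of a torus by four committed cooperators.

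The difficulty in Theorem 3.1 is that dissatisfied players alone need not fill the plane. Their moves cannot advance a staircase-shaped front, while the rare moves of satisfied players erode it. We show that these rare moves in fact drive a long front forward. For the rest of this section we assume (1) and (A2).

### A. A potential function

Let $F_t$ be the set of satisfied cooperators. The *degree* of any node is its number of neighbors in $F_t$. A node outside $F_t$ of degree one is *open*. A node outside $F_t$ of degree at least two is necessarily a satisfied defector. A *change* at $x$ is a step at which $x$ enters or leaves $F_t$.

For a node $u$ and a scale $s\ge100$, put $\mu(x)=e^{-|x-u|/s}$ and $\mu(Y)=\sum_{x\in Y}\mu(x)$. Define
$$\Psi(F)=\sum_{\{x,y\}\subset F,\ x\sim y}\min\{\mu(x),\mu(y)\}-\tfrac54\,\mu(F).$$

**Lemma 3.1.** i) Suppose no satisfied node flips. Then a node can leave $F_t$ only if its degree is at most one. A node can enter $F_t$ only if it is open and flips together with an open neighbor, which also enters.

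ii) Let $Y_t$ be the set of satisfied nodes that flip at step $t$. For an absolute constant $C$,
$$\Psi(F_{t+1})-\Psi(F_t)\ \ge\ \tfrac15\,\mu(F_t\triangle F_{t+1})-C\mu(Y_t). \tag{3}$$

*Proof.* i) All nodes of $F_t$ keep cooperating, which gives the first claim. By (R2), a new cooperator had exactly one cooperating neighbor, and that neighbor is in $F_t$. So an old cooperator outside $F_t$ gains no cooperating neighbor and cannot enter. A new cooperator enters only if one of its neighbors is also new.

ii) First let $Y_t=\emptyset$, and add the entering nodes to $F_t$. Each entering node $y$ brings an edge to $F_t$ and shares an edge with another entering node. It thus contributes at least $(\frac32e^{-1/s}-\frac54)\mu(y)\ge\mu(y)/5$. Now remove the leaving nodes. Each such node $x$ has at most one neighbor in $F_t\cup F_{t+1}$, so it contributes at least $\mu(x)/4$.

In general, perform the flips of $Y_t$ last. Each alters the membership of at most five nodes. ∎

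### B. Local games

In a *local game*, (R1)–(R3) are required only in $B_{11L}$. The other nodes flip with arbitrary probabilities depending on the past. The estimates through Lemma 3.6 are uniform over local games and hold conditionally on the past.

We realize the game with independent uniform variables $U_t(x)$: node $x$ flips when $U_t(x)$ is at most its flip probability. There is a *mark* at $x$ if $U_t(x)\le\varepsilon$. Satisfied nodes flip only at marks. In particular, a cycle of cooperators lasts at least until one of its nodes is marked.

The Appendix fixes constants $s,\tau,r$ depending only on $\kappa$. The letters $c,C$ also denote positive constants depending only on $\kappa$, whereas $O_g(\cdot)$ may depend on $g$. We write $o(1)$ for a quantity made arbitrarily small by taking first $g$ and then $\varepsilon$ small. Put
$$T=\lceil g^{-3}\rceil,\quad \Lambda=\lceil g^{-1/5}\rceil,\quad j=\lceil\log^3L\rceil,\quad K=\lceil\log^2L\rceil,\quad J=\lceil\tau/(\varepsilon T)\rceil.$$
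A *round* consists of $T$ steps, a *stage* of $2J$ rounds, and an *epoch* of $L^2$ stages.

Let $W=B_{10L}$. An epoch is *calm* if at most $L^5$ changes occur in $W$ during it. We stop the local game at the end of the round in which this count is exceeded, so at most $2L^5$ changes occur. Through Lemma 3.6, counts refer to the stopped game, and each failure event includes the condition that the game has not been stopped.

The proof of Lemma 3.1 is local. Hence (3) holds for $F_t\cap W$, with $Y_t$ restricted to $B_{11L}$, and with an extra error $C\mu(x)$ for each change at a boundary node $x$ of $W$. For $u\in B_{8L}$ these errors total at most $CL^5e^{-L/s}$. Since $|\Psi|\le Cs^2$, summing (3) gives
$$\mathbb E[\text{number of changes at }u\text{ in a stage}]\le C,\qquad u\in B_{8L}. \tag{4}$$

We say $F$ is *frozen* on a region if every node of $F$ there has degree at least two, and no open node there has an open neighbor. A round is *quiet* if $F_t$ is frozen on $B_{10L-5}$ at its start.

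In a round that is not quiet, we can force a change in $W$ within two steps. First flip the cooperators outside $F_t$ near the offending node, and then flip the open pair if there is one. The probability of this is bounded below in terms of $g$ and $\kappa$. Therefore
$$\mathbb E[\text{number of non-quiet rounds in an epoch}]=O_g(1). \tag{5}$$

By Lemma 3.1 i), changes spread through a frozen region at bounded speed. Since $T\ll L$, in a quiet round the changes in $B_{9L}$ can originate only from marks.

Call $a\in F$ *exposed* if it has a neighbor $w\notin F$ of degree at least two, and either $a$ has degree two or $w$ has an open neighbor. Let $F^a$ be obtained from $F\setminus\{a\}$ by repeatedly deleting nodes of $B_\Lambda(a)$ that have at most one remaining neighbor.

**Lemma 3.2 (Prescribed moves).** i) Let $F$ be the set at the start of a quiet round, and let $a\in B_{8L}$ be exposed. Let $E_a$ be the event that:

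- the only mark of the round in $B_{11L}$ is at $a$, and $a$ flips at it;
- all nodes of $F\setminus F^a$ leave $F_t$ by the middle of the round, and no node of $B_{2\Lambda}(a)$ enters before they have left.

Then $\mathbb P(E_a)\ge c\varepsilon T$.

ii) Let $x\sim y$ be open nodes of $B_{9L}$. Suppose that for $g^{-2}$ steps $B_{12}(x)$ has no mark and none of its nodes can leave $F_t$. With probability at least $c$, the first change in $B_{10}(x)$ occurs within these steps and is the entry of exactly $x$ and $y$.

The constants here do not depend on $s,\tau,r$.

*Proof.* Condition on the marks, and put $h=\lceil1/g\rceil$. By (R1) and (R2), the following has probability at least $c$ in any ball of bounded radius: during $h$ steps, each cooperator outside $F_t$ flips once and nothing else flips. Call this *clearing* the ball. After clearing, we can likewise make one chosen open node cooperate in $h$ further steps.

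i) For each time in $[2h,T/4]$, the probability that the only mark is at $a$ at that time is at least $\varepsilon/2$. In the preceding $2h$ steps, clear $B_4(a)$. If the degree of $a$ is not two, also make an open neighbor of $w$ cooperate. Then $n(w)\ge n(a)$, so given the mark, $a$ flips with probability at least $\kappa/4$.

Afterwards, clearing removes any given node of degree at most one from $F_t$ with probability at least $c$ per $h$ steps. Unless a node enters, the deletions therefore take expected time $O(\Lambda^2/g)=o(g^{-3/2})$. An entry requires two adjacent nodes with $U_t\le g$ at the same step. In $B_{2\Lambda}(a)$, during $g^{-3/2}$ steps, this has probability $O(\Lambda^2g^{1/2})=o(1)$. Summing over the time of the mark proves i).

ii) For each $t\in[h,g^{-2}-1]$, require that no adjacent nodes of $B_{12}(x)$ have simultaneous values $U\le g$ before time $t-h$. Then clear $B_{11}(x)$, and at time $t$ flip only $x$ and $y$ in that ball. These events are disjoint, and each has probability at least $cg^2$. ∎

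### C. Frozen sets

**Lemma 3.3.** Suppose $F$ is frozen within distance $15$ of the nodes of $F$ mentioned below.

i) For each $v\in F$ there is $v'\in F$ with $v'-v\in\{1,2\}\times\{-2,\dots,2\}$.

ii) *(Barrier.)* If $w\notin F$, $y\in F$ and $y\ge w$, then some $y'\in F$ satisfies $y'\ge w+(2,-1)$ and $|y'-y|\le10$.

iii) Of two adjacent nodes of $F$ of degree two, at least one is exposed.

The images of these statements under the symmetries of the grid also hold.

*Proof.* i) If $v+e_1\notin F$, then $v$ has a vertical neighbor $v''\in F$. If also $v''+e_1\notin F$, the nodes $v+e_1$ and $v''+e_1$ are not both open. One of them has a second neighbor in $F$, which serves as $v'$.

ii) Take $w=0$. We move through $F$, starting from $y$, until we reach a node $\ge(2,-1)$. From height at least $3$, two applications of i) suffice. Otherwise the current node $v$ lies in $\{0,1\}\times\{0,1,2\}$.

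If $v+e_1$ or $v+e_2$ is in $F$, move there. If not, then $v-e_1$ and $v-e_2$ are both in $F$. As $0\notin F$, this forces $v\in\{(1,1),(1,2),(0,2)\}$. Now i) finishes in the first two cases, and leads to a node $\ge(1,0)$ in the third. Every move is a lexicographic increase, so the procedure ends, within distance $10$ of $y$.

iii) Consider the two translates of the edge by one unit perpendicular to it. They are not both contained in $F$, so choose one that is not. If exactly one of its nodes is in $F$, the other has degree at least two. If neither is in $F$, they are not both open, and again one has degree at least two. ∎

### D. Cycles and the advance of a front

A *small cycle* is a cycle of cooperators of diameter at most $2r$. It stays unmarked for the length of a stage with probability at least $q=e^{-4\tau(2r+1)^2}$.

A *chain from $u$* is a sequence in $F_t$ that starts at $u$, has consecutive distances at most $2$, and ends at distance at least $j$ from $u$. By Lemma 3.3 i), every node of $F_t\cap B_{8L}$ starts a chain at the beginning of a quiet round. A chain is *observed* if it exists at the start or end of a round in the second half of the stage.

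**Lemma 3.4 (Chains produce cycles).** Except with probability $L^{-10}$, the following holds in a stage. Whenever a chain from some $u\in B_{7L}$ is observed, $B_j(u)$ contains $K$ disjoint small cycles at the end of the stage.

The proof is in the Appendix. The next lemma is the central step.

**Lemma 3.5 (Advance).** Let $L\le R\le6L$. The probability that $F_t$ meets $B_R$ throughout a stage, while no chain from a node of $B_{R-2j}$ is observed, is $o(1)$.

*Proof.* Call a round of the second half *waiting* if at its start $F_t$ meets $B_R$ and no such chain has yet been observed. It suffices to show that the expected number of waiting rounds is $o(J)$. By (5) we need only count quiet ones.

Let $F$ be the set at the start of a quiet waiting round. Then $\rho=\min_{x\in F}|x|$ lies in $(R-2j,R]$. The four quadrants are treated alike, so assume the minimum is attained in $Q=\{x\le0\}$. Put $z=(-R,-R)$.

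**Step 1: The front is a staircase.** Call the maximal elements of $F\cap Q$ *corners*, and choose a corner $v_0$ with $|v_0|=\rho$.

If $(-\rho-k,y)\in F$ with $0\le k\le L/10$, then $|y|\ge\rho-2k-2$. Otherwise Lemma 3.3 i), applied repeatedly, would lead into $B_{\rho-1}$. The same holds with the coordinates exchanged. Thus $|v_0-z|\le2j+2$, and all corners used below are far from the axes. Each such corner $v$ has exactly the neighbors $v-e_1$ and $v-e_2$ in $F$.

List the corners $v_0,v_1,\dots$ by increasing height, and write $v_{i+1}-v_i=(-\alpha_i,\beta_i)$. The step is *short* if $\alpha_i,\beta_i\le2$. We set $\alpha_i=\infty$ if there is no next corner.

If $\alpha_i\ge3$, the two nodes above $v_i$ and $v_i-e_1$ are open. If $\alpha_i\le2$ and $\beta_i\ge3$, the two nodes to the right of $v_{i+1}$ and $v_{i+1}-e_2$ are open. Since $F$ is frozen, its first $L/100$ steps are short.

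The *notch* of a short step is $w_i=v_i+(1-\alpha_i,1)$. Its left and lower neighbors are in $F$, and no node of $F\cap Q$ is $\ge w_i$. A point of $Q$ at one of these heights above $v_0$ is either $\le$ a corner or $\ge$ a notch. Along short steps,
$$w_{i-1}\le w_i+(2,-1),\qquad w_{i+1}\le w_i+(-1,2),\qquad v_0+e_1\le w_0+(2,-1). \tag{6}$$

**Step 2: Suitable deletions unfreeze the front.** Call an index $i\in[1,j^{12}]$ *weak* in each of the following cases, and associate a node $a$ with it.

- Case I: $\alpha_i=2$. Take $a=w_i-e_1$.
- Case II: $\beta_i=2$. Take $a=w_i-e_2$.
- Case III: $\alpha_i=\beta_i=1$, and neither $v_i-(1,1)$ nor $v_{i+1}-(1,1)$ is in $F$. Take $a=v_i$.

The node $a$ is exposed. Indeed, $w_i+e_1$ is open in Case I, $w_i+e_2$ is open in Case II, and $a$ has degree two in Case III. Suppose for now that
$$F\setminus F^a\subset B_{\Lambda/2}(a). \tag{7}$$
Then every node of $F^a\cap B_{9L}$ has two neighbors in $F^a$.

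We claim that if $v_0\in F^a$, then one of the first $2\Lambda$ steps of the corner sequence of $F^a$, starting from $v_0$, is not short.

Suppose all are short, with notches $w_n^*$. Each notch has two neighbors in $F^a$, so it cannot have been deleted for lack of neighbors. Hence $w^*_n\notin F$ unless $w_n^*=a$. We first show that
$$\text{every corner }v_k\text{ of }F\text{ with }v_k\not\ge a\text{ belongs to }F^a. \tag{8}$$
Otherwise $v_k\ge w^*_n$ for some notch $w^*_n\ne a$. At most one notch equals $a$.

If none of $w_0^*,\dots,w_n^*$ does, apply Lemma 3.3 ii) to $F$ successively at $w_n^*,\dots,w_0^*$, using (6). This gives a node of $F\cap Q$ that is $\ge v_0+e_1$, contrary to the maximality of $v_0$.

In the remaining case, none of $w_n^*,w_{n+1}^*,\dots$ equals $a$. The reflected barrier statement then gives a node of $F\cap Q$ that is $\ge w^*_{2\Lambda-1}$. This node is neither in $F^a$ nor in $B_{\Lambda/2}(a)$, contrary to (7). So (8) holds.

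In Case I, (8) gives $v_i\in F^a$. The only nodes of $F\cap Q$ that are $\ge v_i+(-2,1)$ are $a$ and $v_{i+1}$, and both are deleted. So the step leaving $v_i$ is not short. Symmetrically, in Case II the step arriving at $v_{i+1}$ is not short. In Case III the node $v_i-e_1$ has degree two, so it and $v_{i+1}$ are deleted, contrary to (8). This proves the claim.

**Step 3: The effect reaches $v_0$.** Still assuming (7), we show that given $E_a$, with probability at least $c$ either a change occurs in $\Delta=B_{13j}(z)$ or the waiting ends.

This is immediate if $v_0\notin F^a$. Otherwise consider the time at which the deletions are complete, so that $F_t=F^a$ on $B_{9L}$. For the rest of the round, $F_t$ can only grow there. Let $v_n^*$ begin the first step $(-\alpha,\beta)$ of $F^a$ that is not short.

If $\alpha\ge3$, add two successive horizontal pairs above $\{v_n^*-e_1,v_n^*\}$, and then the pair $v_n^*+\{(1,1),(1,2)\}$. If $\alpha\le2$, add $\alpha+1$ successive vertical pairs to the right of $\{v_{n+1}^*,v_{n+1}^*-e_2\}$. Each pair is open when its turn comes. By Lemma 3.2 ii), this sequence has probability at least $c$. It creates a node $\ge v_n^*+e_1$, which is $\ge w_{n-1}^*$ when $n\ge1$.

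By the same lemma, $F_t$ then becomes frozen on $B_{100\Lambda}(v_0)$ after expected time $O(\Lambda^2g^{-2})=o(T)$. The notches $w_0^*,\dots,w_{n-1}^*$ have degree at least two, so they have not entered $F_t$. Lemma 3.3 ii) and (6) now give a node $y\in F_t\cap B_{50\Lambda}(v_0)$ with $y\ge v_0+e_1$. This node was not in $F$.

If $|y-v_0|\le10j$, a change has occurred in $\Delta$. Otherwise one coordinate of $y-v_0$ exceeds $10j$. Apply Lemma 3.3 i) $2j$ times in the direction of the other coordinate. We reach a node of $F_t\cap B_{R-2j}$. It starts a chain that lasts to the end of the round, so the waiting ends.

**Step 4: Counting rounds.** We divide the quiet waiting rounds into three classes.

*Rounds with a long thread.* A *thread* is a path of nodes of $F$ of degree two. Suppose a fixed node $x$ lies on a thread with $m$ nodes, where $2\le m\le\Lambda$. By Lemma 3.3 iii), at least $m/3$ of them are exposed, and each corresponding event $E_a$ changes $x$. These events are disjoint. By (4), the expected number of such rounds is at most $CJ/m$.

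Put $m_k=j^{13\cdot4^k}$. The first class consists of the rounds in which, for some $k\in\{0,1,2,3\}$, a node of $B_{m_k}(z)$ lies on a thread with $m_k^3$ nodes. Its expected size is at most $\sum_kCJ/m_k=o(J)$.

Outside this class, (7) holds for every weak index. To see this, count the edges between deleted and undeleted nodes of $F$. The count starts at no more than $3$, and deleting a node of original degree $d$ lowers it by at least $d-2$. So the connected set $F\setminus F^a$ has at most three nodes of degree above two, apart from $a$. Any path in it from $a$ therefore passes through at most four threads. It stays in $B_{m_4}(z)$, and $m_4\ll\Lambda$.

*Other rounds with at least $j^3$ weak indices.* Each node $a$ arises from boundedly many indices. By Step 3, such a round changes $\Delta$ or ends the waiting with probability at least $cj^3\varepsilon T$. By (4), the expected number of changes in $\Delta$ is at most $Cj^2$. So this class has expected size $O(J/j)$.

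*Rounds with fewer than $j^3$ weak indices.* The first $j^{12}$ corners now lie within $O(j^3)$ antidiagonals of $z$. They include a run of at least $j^9-1$ consecutive indices that are not weak.

Hence they include a segment $y_n=y_1+(n-1)(-1,1)$, $1\le n\le j^8$, with the following properties. The height of $y_1$ is divisible by $j^8$. Of any two consecutive nodes, at least one is *thick*, meaning that $y_n-(1,1)\in F$. There are $O(j^7)$ possible positions for this segment.

Fix one position. Each thick $y_n$ is exposed and is the upper right node of a $2\times2$ square in $F$. Remove a thick $y_n$ with $3\le n\le j^8-2$. Take the squares of the nearest thick nodes on its two sides, and the staircase joining them, rerouted through $y_n-(1,1)$. They form a subgraph of $B_3(y_n)$ with minimum degree two, containing two neighbors of $y_n$.

Thus, if $E_{y_n}$ occurs and $B_3(y_n)$ has no further mark in the stage, then $y_n$ defects for the rest of the stage. Each round of this class that uses the fixed segment is therefore the last such round with probability at least $cj^8\varepsilon T$. The expected number of these rounds is $O(J/j^8)$. Summing over positions gives $O(J/j)$. ∎

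**Lemma 3.6.** Let $R_n$ be the least radius such that $B_{R_n}$ contains $K$ disjoint small cycles after $n$ stages of an epoch. If $R_0\le3L$, then except with probability $o(1)$,
$$R_{L^2}\le2L,\quad\text{and }B_{4L}\text{ contains a cooperator throughout the epoch.} \tag{9}$$

*Proof.* Suppose $R_n\le4L$. One of the $K$ cycles lasts through the next stage, except with probability $(1-q)^K\le L^{-10}$. By (5), the second half of the stage contains a quiet round, except with probability $O_g(\varepsilon)$. Lemma 3.4 thus gives $R_{n+1}\le R_n+j$, except with probability $3L^{-10}$. If $R_n\ge L$, Lemmas 3.4 and 3.5 give $R_{n+1}\le R_n-j$, except with probability $o(1)$.

Put $Z_n=2^{(R_n-L)/j}$. Set it to zero once an exception of the first kind occurs, the game is stopped, or an earlier radius has exceeded $4L$. Then $\mathbb E Z_{n+1}\le\frac78\mathbb E Z_n+2$.

By Markov's inequality, the radius ever exceeds $4L$ with probability at most $CL^22^{-L/j}$. It ends above $2L$ with probability at most $17\cdot2^{-L/j}$. The discarded exceptions have total probability at most $3L^{-8}$. ∎

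### E. Proof of Theorem 3.1

We return to the SEG. Call an epoch *bad at $z$* if, with $z$ as the origin, $R_0\le3L$ but (9) fails.

**Step 1: Joint probabilities.** Let $z_1,\dots,z_k$ be at mutual distances at least $30L$. We show that, given the past, an epoch is bad at all of them with probability at most $\eta^k$, where $\eta=o(1)$.

Apply (3) on the whole grid, with center $z_i$ and scale $L$. The number of changes in $B_{10L}(z_i)$ is at most $C(L^2+\Sigma_i)$, where $\Sigma_i$ is the sum of $e^{-|x-z_i|/L}$ over all marks of the epoch. The marks are independent and $\sum_ie^{-|x-z_i|/L}\le C$, so $\mathbb E\exp(\sum_i\Sigma_i)\le e^{CkL^4}$. Hence calmness fails at all $k$ centers with probability at most $e^{-ckL^5}$.

Next, the event "calm and bad at $z_i$" depends only on the trajectory in $B_{12L}(z_i)$. Let $H_i(t)$ be the supremum of its conditional probability over all local games centered at $z_i$, given that trajectory up to time $t$. Each $H_i$ is a supermartingale under the SEG. The balls are disjoint and update independently given the past, so $\prod_iH_i$ is also a supermartingale. By Lemma 3.6, $H_i(0)=o(1)$.

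If all $k$ centers are bad, at least half are bad in the same one of these two ways. A union bound proves the assertion.

**Step 2: The initial state.** In case (b), $B_{2L}$ initially contains $K$ disjoint squares of cooperators with probability $1-o(1)$.

In case (a), the first round has no mark in $B_L$ with probability $1-o(1)$. Then $F_t$ only grows, and there is always an open pair above its top row. By Lemma 3.2 ii), it acquires $j^2$ nodes within the round with probability $1-o(1)$.

Whenever its bounding rectangle grows, Lemma 3.1 i) shows that two adjacent nodes of the new row or column enter together. They complete a $2\times2$ square. So $B_{2L}$ contains $K$ disjoint squares at time $T$, and we count epochs from then.

**Step 3: Comparison with oriented percolation.** Choose distinct centers $z_0=0,z_1,\dots,z_m$ on a grid of spacing $L$, with consecutive centers at distance $L$. Let this path first go directly to a center within distance $L$ of $x$. On $\mathbb Z^2$ take $m=\infty$. On the torus, let it then wind through an unused half, so that $m\ge cNM/L^2$.

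Consider the sites $(i,n)$ with $0\le i\le m$ and $i+n$ even, with arrows from $(i,n)$ to $(i\pm1,n+1)$. Call $(i,n)$ *closed* if the $n$th epoch is bad at $z_i$. By Step 1, any $k$ sites are all closed with probability at most $\eta^{ck}$.

Suppose the event of Step 2 holds, and $(i,n)$ is reached from $(0,0)$ through sites that are not closed. By (9), $B_{4L}(z_i)$ then contains a cooperator throughout the $n$th epoch.

We use the usual contour argument [14]. Let $i\le n/2$, and draw as diamonds the sites lying on oriented paths from $(0,0)$ to $(i,n)$. If $(i,n)$ is not reached, the boundary of the reached set contains a self-avoiding curve separating these two sites. Orient it from the right side of the region to the left side.

Each leftward edge of the curve has a closed site above it. The curve crosses the segment from $(0,0)$ to $(i,n)$ from right to left. As $i\le n/2$, a curve with $k$ edges has at least $\max\{1,k/4-C\}$ leftward edges.

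The region has width at least $c\min\{n',n-n',m\}$ at height $n'$. So a curve of length $k<cm$ has at most $Ck$ possible starting points, and any curve has at most $Cn$. The probability that $(i,n)$ is not reached is thus at most
$$\sum_{k\ge1}Ck\,3^k\eta^{ck}+Cn\sum_{k\ge cm}3^k\eta^{ck},$$
which is $o(1)$ for $n\le e^m$.

An epoch lasts at most $3\tau L^2/\varepsilon$ steps. For small $\gamma$, every time allowed in (2) therefore lies in an epoch $n\le e^m$ for which some $i\le n/2$ of the right parity satisfies $|z_i-x|\le2L$. This proves (2). Extinction is permanent, so taking $i=0$ and the largest admissible $n$, or $n\to\infty$ on $\mathbb Z^2$, proves the survival statements. ∎

## IV. Coexistence and Convergence Time

Theorem 3.1 does not exclude a takeover by the cooperators. We now exclude it when $\pi_3^C<\pi_2^D$, that is,
$$3p_1+p_2<2p_3+2p_4. \tag{10}$$
Conditions (1) and (10) define an open set of payoffs. It contains, for example, $(p_1,p_2,p_3,p_4)=(10,-1,16,0)$.

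**Theorem 4.1 (Coexistence and slow convergence).** Assume (1) and (10). Then Theorem 3.1 holds with "a cooperator and a defector" in place of "a cooperator" in (2). Under the same assumptions on the rule, the grid and the initial state:

i) With probability at least $1-\theta$, the SEG on $\mathcal G_{N,M}$ has not reached a fixed state by time $e^{\gamma NM}$.

ii) If the imitation probability depends only on the two payoffs being compared, the SEG on $\mathbb Z^2$ has a translation-invariant stationary distribution under which both strategies have positive density a.s.

*Remark 3:* Synchronous updating is essential for invasion in this payoff region. If nodes update one at a time, the proof of Lemma 3.1 i) and property (R4) below show that $F_t$ never gains a node. This is an instance of the sensitivity observed in [2].

### A. Proof of Theorem 4.1

Condition (10) gives one more property, which we add to the definition of a local game.

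**(R4)** A defector with $n\ge2$ never flips, and each of its cooperating neighbors flips with probability at least $\kappa\varepsilon/4$.

We prove an analogue of Lemma 3.6, with the same stopping convention. If $B_{3L}$ contains a defector at the start of an epoch, then except with probability $o(1)$ it does so throughout, and $B_L$ contains one at the end.

**Step 1: Sweeps are unlikely.** A *sweep* is a step at which a path of $\lfloor L/3\rfloor$ defectors in $B_{3L}$ all flip. Call a step *active* if two adjacent defectors in $B_{3L}$ can both flip.

An active step produces a change in $W$ with probability at least $cg^2$. So the expected number of active steps is at most $CL^5g^{-2}$. Only active steps can be sweeps, and each is one with probability at most $CL^2(3g)^{\lfloor L/3\rfloor}$. A sweep therefore has probability $o(1)$.

**Step 2: Without sweeps, defectors do not retreat.** Let $L\le R\le3L$, and let $B_R^\circ$ be $B_R$ without its four corners. Suppose $B_R^\circ$ contains defectors and all of them flip. By (R4), each has exactly one cooperating neighbor. Let $x$ be one nearest the origin.

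If $|x|<L/2$, repeatedly move to a defecting upper or right neighbor. This exhibits a sweep.

Otherwise consider the square ring of radius $|x|$. It has a defector that is not a corner, since a flipping corner has a defecting neighbor on the ring. The inward neighbor of this defector cooperates, so both of its ring neighbors defect. Continuing along the side again exhibits a sweep.

Thus, without sweeps, $B_R^\circ$ never loses all its defectors. Nor does $B_R$: if its only defectors are corners, they have $n\ge2$.

**Step 3: Defectors advance.** Let $R>L$ be the distance from the origin to the nearest defector. If $B_R^\circ$ has no defector, a corner converts a node of $B_R^\circ$ with probability at least $\kappa\varepsilon/4$ per step. If $B_R^\circ$ has a defector with $n\ge2$, that defector converts a node of $B_{R-1}$ with at least the same probability. In the remaining case, a whole side of the ring, apart from its corners, consists of defectors with $n=1$, so the step is active.

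At most $4L$ advances are needed to reach $B_L$. They take expected time $O(L/\varepsilon)+O_g(1)$, which is a vanishing fraction of an epoch. This proves the analogue of Lemma 3.6.

The argument of Subsection III-E now applies to defectors. Using $\theta/2$ for each strategy proves the first assertion, and shows that both survive up to time $e^{\gamma NM}$.

Since $\pi^C_1<\pi^D_1<\pi^C_2<\pi^C_3<\pi^D_2$, adjacent nodes with different strategies never have equal payoffs. The only fixed states are thus the two consensus states, which proves i).

For ii), start from independent fair strategies, and take a weak limit of the time-averaged distributions. The transition rule is local and translation invariant, so the limit is stationary and translation invariant. It gives mass at least $1-\theta$ to states containing both strategies. Remove its atoms at the two consensus states and normalize. The result is still stationary, and by the ergodic theorem both densities are positive a.s. ∎

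## V. Concluding Remarks

Almost sure convergence on finite grids is compatible with lasting cooperation. For aspiration-driven imitation with small and sufficiently separated probabilities, four cooperators can invade exactly when (1) holds. Under (10) they also coexist with defectors.

Three questions remain. Our bounds on $g$, $\varepsilon$ and the density are far from quantitative. We do not know whether defectors keep a positive density when (10) fails, as it does for donation games satisfying (1). Finally, the proof does not cover proportional imitation without an aspiration level, where growth and erosion occur at comparable rates.

## Appendix: Proof of Lemma 3.4

We choose constants in the order $\lambda,s,b,\tau,r$. In Steps 1 and 2, $c$ and $C$ do not depend on them.

**Step 1: Cooperators without cycles disappear.** Fix $k\le j$ nodes $u_1,\dots,u_k\in B_{7L+j}$ at mutual distances greater than $10r$. Consider the event that, at some round boundary in the second half of the stage, all $u_i$ lie in $F_t$, although no $B_r(u_i)$ has contained a cycle of cooperators at any round boundary of the stage so far. We show that its probability is at most
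$$(Cs^2e^{-\tau})^k. \tag{11}$$

Let $\mu_i,\Psi_i$ have center $u_i$ and scale $s$. With $t$ counted from the start of the stage, put
$$V_i=\mu_i(F_t\cap W),\qquad \varphi=e^{-b\varepsilon t},\qquad X_i=5\varphi-\Psi_i(F_t\cap W).$$
Choose $r\ge10\lambda$ so that $\zeta:=\sum_{|x|>r/2}e^{-|x|/s}\le e^{-3b\tau}$. Then $\zeta\le\varphi$ throughout the stage. For fixed $\lambda,s,b$, we can take $r=O(\tau)$.

Suppose $F_t\cap B_r(u_i)$ is a forest. In each ball about $u_i$ of radius at most $r$, it has no more edges than nodes. Summing over the level sets of $\mu_i$, the edge term of $\Psi_i$ is at most $V_i+4\zeta$. Hence
$$V_i/4+\varphi\le X_i\le\tfrac54V_i+5\varphi. \tag{12}$$

At the start of a quiet round, all degrees in this forest are at least two. The weighted degree sum over the ball is at most $2e^{1/s}(V_i+4\zeta)$. So the nodes of $F_t$ of degree at least three have total weight at most $3V_i/s+C\zeta$. The nodes within distance $2\lambda$ of them have weight at most $C\lambda^2(V_i/s+\zeta)$.

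Take $s\ge100$ to be a large multiple of $\lambda^2$. The remaining nodes of $F_t\cap B_{r/2}(u_i)$ then have weight at least $V_i/2-C\lambda^2\varphi$. By Lemma 3.3 iii), each is exposed or adjacent to an exposed node. This gives a set $A_i$ of exposed nodes with
$$\mu_i(A_i)\ge cV_i-C\lambda^2\varphi,$$
each of which begins a path of $\lambda$ nodes of degree two. For $a\in A_i$, the event $E_a$ removes this path. It contributes at least $\lambda\mu_i(a)/10$ to the first term on the right of (3).

Let $\Pi=\prod_iX_i$, set to zero once a cycle is seen in one of the balls. Ignore the boundary errors in (3) for the moment. Without a mark, no $X_i$ increases. Two marks in $B_{11L}$ in one round have probability $O_g(\varepsilon^2)$.

A single mark at $x$ increases $X_i$ by at most $C\mu_i(x)$. In a quiet round it has an effect only if $x\notin B_{9L}$, or if $x$ is in or adjacent to $F_t$. For these $x$, (12) gives
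$$\sum_i\frac{\mu_i(x)}{X_i}\le6,\qquad \sum_x\frac{\mu_i(x)}{X_i}\le C.$$
In the first sum, at most one $u_i$ is within distance $r/2$ of $x$, and the others contribute at most $\zeta/\varphi$.

So a single mark multiplies $\Pi$ by at most $1+C\sum_i\mu_i(x)/X_i$. On $E_a$ with $a\in A_i$, we may subtract $\lambda\mu_i(a)/(10X_i)$ from this bound. The subtracted quantity is less than one by (12). Lemma 3.2 i) now gives, for the value $\Pi'$ at the end of a quiet round,
$$\frac{\mathbb E\,\Pi'}{\Pi}\le1+\varepsilon T\sum_{i=1}^k\Big(C-c\lambda+(C\lambda^3-b)\frac{\varphi}{X_i}\Big)+O_g(\varepsilon^2).$$

Choose $\lambda$ with $C-c\lambda\le-1$, and then $b\ge C\lambda^3$. The right side is at most $e^{-k\varepsilon T}+O_g(\varepsilon^2)$. In a non-quiet round the ratio is at most $1+O_g(\varepsilon)$, and (5) bounds the number of these rounds. The boundary errors add at most $e^{O(j)}L^5e^{-L/s}=o(1)$ in total.

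Thus $e^{k\varepsilon t}\Pi$, sampled at round boundaries, is a supermartingale up to errors of total mean $o(1)$. It starts below $(Cs^2)^k$. On the event under study it reaches $(e^\tau/4)^k$, by (12). Optional stopping proves (11).

**Step 2: Summing over chains.** Put $k=\lfloor j/(50r)\rfloor$. Walk along a chain from $u$. Select $u$, and then each node at distance greater than $10r$ from all nodes already selected, stopping after $2k$ nodes.

Each new node is within $10r+2$ of an earlier one. So the balls of radius $r$ about the selected nodes lie in $B_j(u)$. By the standard count of connected sets in a graph of bounded degree, there are at most $(Cr^2)^{2k}$ possible selected sets for each $u$.

By (11), the probability that some observed chain has $k$ selected balls that have never contained a cycle at a round boundary is at most
$$CL^2\,(Cr^2)^{2k}\,4^k\,(Cs^2e^{-\tau})^k.$$
Since $r=O(\tau)$, we can fix $\tau$ so that this is at most $CL^22^{-k}$.

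**Step 3: Survival of the cycles.** Fix $u$. At each round boundary, greedily select small cycles in $B_j(u)$ that are disjoint from all those selected earlier. A small cycle meets at most one ball of Step 2. Outside the exceptional event of that step, an observed chain from $u$ therefore forces at least $k$ selections.

The selected cycles are disjoint, and the marks after each selection are independent of the past. The number among the first $k$ that stay unmarked for the length of a stage thus dominates a binomial variable with parameters $k$ and $q$, where missing selections are counted as successes. It is less than $K$ with probability at most $e^{-qk/8}$.

Since $k$ is of order $\log^3L$, a union bound over $u$ completes the proof. ∎
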